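\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rot}{\mathcal{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vect}{\operatorname{vec}}

\begin{document}

\title[Too Bounded to Be Gaussian]{Too Bounded to Be Gaussian: A simpler proof
of the bootstrap diagnostic for identifiability in non-Gaussian Structural
Vector Autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

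\begin{abstract}
Junare (2026) assesses the identification of an SVAR with Normal-inverse
Gaussian shocks by testing bootstrap replications of the impact matrix for
normality. The main result there is that the test statistic is asymptotically
standard normal when at most one shock is Gaussian, and diverges otherwise. We
give a simpler, self-contained proof. A change of shape coordinates removes the
singularity of the information matrix at the Gaussian law, after which one
quadratic expansion serves both hypotheses. Under the null, the estimator is a
sample mean up to a small error. Under the alternative, every limit of its
bootstrap law is bounded and is not a point mass, so it cannot be Gaussian. The
argument also establishes bootstrap validity and a polynomial rate of normal
approximation, both of which the original proof takes as conditions.
\end{abstract}
\maketitle

\section{Introduction}

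Why should the bootstrap notice a second Gaussian shock? Independent shocks
identify a structural vector autoregression (SVAR), up to their order and signs,
as long as no two of them are Gaussian \citep{comon,lms}. Following the bootstrap
diagnostics of \citet{acf22,acf24} and \citet{cfg}, \citet{junare} checks this
requirement by comparing $M$ studentized replications of the non-Gaussian maximum
likelihood (NGML) estimator with the standard normal law. Proposition~3.1 of that
paper, its main result, gives the null distribution of the resulting statistic
and its divergence under the alternative.

The original argument, the only one we know of, has several layers. A Gaussian
shock makes the information matrix singular, which is handled by generalized
inverses and a cancellation of third derivatives (Lemmas~B.1 and B.2 there).
Bootstrap normality rests on Bessel-function bounds for six blocks of the score,
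on limit theory for mixing processes, and on a maintained first-order expansion
(Lemmas~B.3 and B.4, Condition~BV). The rate of approximation is a further
condition, supported by Edgeworth theory (Condition~B.1). The alternative is
treated separately, through the kurtosis of a limit law that is in general
maintained (Lemma~B.5).

We make three simplifications. \emph{First}, we choose coordinates in which the
Normal-inverse Gaussian (NIG) density is smooth at the Gaussian law and has
nonsingular information there. One second-order expansion then covers any number
of Gaussian shocks, in the sample and in the bootstrap. \emph{Second}, we bound
bootstrap remainders by conditioning on the resampled indices. They become
martingales in the original shocks, and no mixing or Edgeworth theory is needed.
\emph{Third}, we do not compute a limit law under the alternative. After a fixed
linear map the replications approach the orthogonal group, and a bounded Gaussian
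vector is constant. It is therefore enough to show that they do not collapse to a
point. Beyond textbook facts, the proof uses one integral formula for a Bessel
function, Burkholder's inequality and the Berry--Esseen bound.

Several ingredients have a history. \citet{ms} decompose tests of normality within
the generalized hyperbolic family into a skewness part and a one-sided kurtosis
part, and \citet{hjort} studies the Gaussian boundary of the Student family. Our
consistency step follows \citet{wald}. Quadratic approximation over a cone is due
to \citet{chernoff}; see \citet{andrews} and \citet{ekvall} for unidentified
nuisance parameters. The criterion that selects the rotation turns out to be a
one-sided version of the projection index of \citet{js}, and the failure of the
replications to collapse parallels the behavior of bootstrap eigenvectors at tied
eigenvalues \citep{luoli}. Conditioning on bootstrap weights appears in
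\citet{cmn}. The short final step, from a rate of approximation to the null
distribution, is that of \citet[Remark~3.1]{cfg} and \citet{junare}.

Section~\ref{sec:id} sets out the model and the results on estimation.
Section~\ref{sec:diag} states the main result, and Section~\ref{sec:con}
concludes. Notation is in Appendix~\ref{app:pre} and the proofs are in
Appendix~\ref{app:proofs}. Appendix~\ref{app:other}, which the proofs do not use,
explains the limits of the rate we obtain.

\section{Identification in non-Gaussian SVARs}\label{sec:id}

The $n$-vector $y_t$ follows
\[
 y_t=\nu+\Pi_1y_{t-1}+\dots+\Pi_py_{t-p}+B_0\eps_t,\qquad t=1,\dots,T,
\]
with a nonsingular impact matrix $B_0$.

\begin{assumption}\label{as:stable}
The companion matrix $\mathbf\Pi$ has spectral radius below one, and $y_t$ is the
stationary solution.
\end{assumption}

\begin{assumption}\label{as:shocks}
The $\eps_t$ are i.i.d., with independent components of mean zero and variance
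one. Each component is Gaussian, or NIG with $\alpha\delta>c$.
\end{assumption}

Here $c>0$ is the constant in the parameter restriction $\alpha\delta\ge c$ of
\citet{junare}, taken below the true values. Let $\K$ index the Gaussian shocks
and put $k=|\K|$. The hypotheses are $\mathcal H_0:k\le1$ and
$\mathcal H_1:k\ge2$.

\subsection{NGML estimation}
For $|\gamma|<\alpha$ and $\delta>0$, the NIG density \citep{bn} is
\[
 \frac{\alpha\delta K_1\bigl(\alpha\sqrt{\delta^2+(x-\mu)^2}\bigr)}
      {\pi\sqrt{\delta^2+(x-\mu)^2}}
 \exp\bigl\{\delta\sqrt{\alpha^2-\gamma^2}+\gamma(x-\mu)\bigr\}.
\]
Mean zero and variance one leave two free parameters. We use
$s=\gamma/(\alpha^2-\gamma^2)$ and $v=1/(\alpha^2-\gamma^2)$, so that
\[
 \alpha=\frac{\sqrt{s^2+v}}{v},\qquad \gamma=\frac sv,\qquad
 \delta=\frac{\sqrt v}{s^2+v},\qquad \mu=-\frac{s}{s^2+v}.
\]
The usual moment formulas become
\begin{equation}\label{eq:mom}
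 \text{skewness}=3s,\qquad \text{excess kurtosis}=3v+15s^2 .
\end{equation}
Put $q=\{(1+sx)^2+vx^2\}^{1/2}$. The argument of $K_1$ is then $q/v$, and the
exponent is $(1+sx)/v$. By \citet[\S7.3]{watson},
\[
 K_1(z)=\sqrt{\frac{\pi}{2z}}\,e^{-z}\chi(1/z),\qquad
 \chi(w)=\frac2{\sqrt\pi}\int_0^\infty e^{-t}\sqrt{t(1+wt/2)}\,dt .
\]
On $[0,\infty)$ we have $\chi\ge\chi(0)=1$ and $\chi'(0)=3/8$, and every
derivative of positive order is bounded. The density is therefore
\begin{equation}\label{eq:f}
 f(x;s,v)=\frac{\chi(v/q)}{\sqrt{2\pi}\,q^{3/2}}\,e^{-x^2/D},
 \qquad D=q+1+sx .
\end{equation}
This formula makes sense at $v=0$, with $f=0$ where $D=0$, and $f(\cdot;0,0)$ is
the standard normal density. With this edge included, the restriction
$\alpha\delta\ge c$ defines the shape space
$\Theta=\{(s,v):v\ge0,\ v(s^2+v)\le c^{-2}\}$.

Let $\hat u_t$ be the least squares residuals; the intercept may be omitted if
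$\nu=0$. The NGML estimator $(\hat B_T,\hat\theta_T)$ is any measurable point at
which
\[
 \frac1T\sum_{t=1}^T\sum_{j=1}^n\log f\bigl((B^{-1}\hat u_t)_j;\theta_j\bigr)
 -\log|\det B|
\]
is within $T^{-2}$ of its supremum over nonsingular $B$ and $\theta\in\Theta^n$.
\emph{Relabeling}, that is, permuting the shocks and changing their signs, leaves
this criterion unchanged. Under $\mathcal H_0$ the labels are fixed by the strict
inequalities of \citet{lms}, which $B_0$ is taken to satisfy. All we use is that
matrices near $B_0$ keep their labels. Under $\mathcal H_1$ any labeling is
allowed.

\subsection{Consistency and asymptotic normality}
The two propositions of this section use one more assumption. Without it the
bootstrap is not valid; see Appendix~\ref{app:intercept}.

\begin{assumption}\label{as:intercept}
An intercept is fitted, or all shocks are symmetric.
\end{assumption}

\begin{proposition}\label{prop:an}
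Under Assumptions~\ref{as:stable}--\ref{as:intercept} and $\mathcal H_0$,
\[
 T^{1/2}\vect(\hat B_T-B_0)\xrightarrow{d}\N(0,\mathcal V_B).
\]
With shape coordinates $(s,v)$ the information matrix of the SVAR is positive
definite, and $\mathcal V_B$ is the $B$-block of its inverse. The corresponding
Hessian and sandwich estimators of $\mathcal V_B$ have error $O_p(T^{\eta-1/2})$
for every $\eta>0$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:est}. \end{proof}

\subsection{Bootstrap inference}
Let $\hat B_T^*$ come from the residual-based moving block bootstrap of
Appendix~\ref{app:alg}, with block length $1\le\ell=o(T)$. For a positive definite
matrix $\hat\Sigma_T$ computed from the data, let $\hat G_T^*$ be the distribution
function, given the data, of
\[
 Q_T^*=\hat\Sigma_T^{-1/2}\,T^{1/2}\vect(\hat B_T^*-\hat B_T).
\]
Let $\Phi$ be the distribution function of $\N(0,I_{n^2})$.

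\begin{proposition}\label{prop:boot}
Under Assumptions~\ref{as:stable}--\ref{as:intercept} and $\mathcal H_0$,
\[
 \sup_x|\hat G_T^*(x)-\Phi(x)|\le C|\hat\Sigma_T-\mathcal V_B|+E_T,
\]
where $E_T=o_p(1)$ and $E_T=O_p(T^\eta\sqrt{\ell/T})$ for every $\eta>0$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:est}. \end{proof}

\section{Bootstrap Diagnostic}\label{sec:diag}

Let $\hat G^*_{T,M}$ be the empirical distribution function of $M$ conditionally
independent copies of $Q_T^*$. The statistic is
\[
 d^*_{T,M}(x)=M^{1/2}\,\hat\Omega_T(x)^{-1/2}\bigl(\hat G^*_{T,M}(x)-\Phi(x)\bigr),
\]
where $\hat\Omega_T(x)-\hat G_T^*(x)(1-\hat G_T^*(x))\xrightarrow{p}0$ for each
$x$. A nonzero number divided by zero is read as infinite. As in
\citet[Condition~B.1]{junare}, $\rho>0$ denotes an exponent for which, under
$\mathcal H_0$,
\begin{equation}\label{eq:rate}
 \sup_x|\hat G_T^*(x)-\Phi(x)|=O_p(T^{-\rho}).
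\end{equation}

\begin{proposition}\label{prop:main}
Let Assumptions~\ref{as:stable} and \ref{as:shocks} hold, and let $T,M\to\infty$.
\begin{enumerate}
\item[\textbf{(i)}] Under $\mathcal H_0$, if $MT^{-2\rho}\to0$ with $\rho$ as in
\eqref{eq:rate}, then for every $x\in\mathbb R^{n^2}$,
\[
 d^*_{T,M}(x)\xrightarrow{d^*}_p\N(0,1).
\]
Under Assumption~\ref{as:intercept}, with the Hessian or sandwich estimator and
$\ell=O(T^b)$, $0\le b<1$, the bound \eqref{eq:rate} holds for every
$\rho<(1-b)/2$.
\item[\textbf{(ii)}] Under $\mathcal H_1$, for any choice of $\hat\Sigma_T$,
\[
 \sup_x|d^*_{T,M}(x)|\xrightarrow{p}\infty .
\]
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

\begin{remark}[Admissible exponents]
\citet{junare} uses $\ell\asymp T^{1/4}$ and $M\asymp T^{3/5}$. Every $\rho<3/8$
is then available, which covers this choice of $M$. A remark in that paper puts
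$\rho$ at $1/2$. For this block length, however, \eqref{eq:rate} fails for all
$\rho>3/8$; see Appendix~\ref{app:sharp}.
\end{remark}

\begin{remark}[Other normality tests]
Since $\hat\Sigma_T$ is arbitrary in (ii), the divergence is not an effect of
poor studentization. The result concerns $d^*_{T,M}$. We make no claim about the
power of tests that use only skewness and kurtosis, which is the subject of a
separate corollary in \citet{junare}.
\end{remark}

\section{Conclusion}\label{sec:con}

The singularity caused by one Gaussian shock belongs to the usual NIG coordinates
and disappears in \eqref{eq:f}. Further Gaussian shocks add only a compact group
of rotations. The same expansion thus gives the size of the diagnostic and its
consistency. The exact power under weak identification is not addressed here.

\appendix

\section{Preliminaries}\label{app:pre}

$\PP$ is the joint law of the data and the resampling, and $\|\cdot\|_m$ is the
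norm of $L^m(\PP)$. The symbols $\PP^*$ and $\E^*$ condition on the data, and
$\xrightarrow{d^*}_p$ is weak convergence of the conditional law, in probability.
$P$ is the law of $\eps_t$, and $Pg=\int g\,dP$. The class $\G$ consists of the
smooth functions on $\mathbb R^n$ which, like each of their derivatives, grow at
most polynomially. We write $\nabla g$ for the Jacobian, $He_m$ for the Hermite
polynomials, and a bar for an average over $t$. The constant $C$ changes from
line to line.

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement
has probability $O(T^{-K})$ for every $K$. Following \citet{eky}, we write
$X\prec a_T$ or $X=O_\prec(a_T)$ if $|X|\le T^\eta a_T$ w.o.p.\ for every
$\eta>0$. This holds if $\|X\|_m=O(a_T)$ for all $m$. Such bounds can be added
and multiplied, and uniform ones pass to maxima over $t\le T$.

Put $r_T=\sqrt{\ell/T}$. A term is \emph{negligible} if it is both $o_p(1)$ and
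$O_\prec(r_T)$. Examples are terms $O_\prec(T^{-1/2})$, and terms whose $L^m$
norms are all $O(r_T)$.

\subsection{Two classical inequalities}
For martingale differences $d_i$ and $m\ge2$, the inequality of \citet{burk},
followed by Minkowski's, gives
\begin{equation}\label{eq:burk}
 \Bigl\|\sum_i d_i\Bigr\|_m^2\le C_m\sum_i\|d_i\|_m^2 .
\end{equation}
For i.i.d.\ centered $\zeta_b\in\mathbb R^d$ with identity covariance, and every
convex Borel set $\mathcal A$, the Berry--Esseen bound \citep{bentkus} is
\begin{equation}\label{eq:be}
 \Bigl|\PP\Bigl(L^{-1/2}\sum_{b=1}^L\zeta_b\in\mathcal A\Bigr)
 -\N(0,I)(\mathcal A)\Bigr|\le C_dL^{-1/2}\,\E|\zeta_1|^3 .
\end{equation}

\subsection{Residual-based moving block bootstrap algorithm}\label{app:alg}
The scheme is that of \citet{bjt}. Draw $t_1,\dots,t_{\lceil T/\ell\rceil}$
uniformly from $\{0,\dots,T-\ell\}$, independently of each other and of the data.
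For $t=(b-1)\ell+i\le T$ with $1\le i\le\ell$, put $i(t)=i$, $\tau_t=t_b+i$ and
\[
 u_t^*=\hat u_{\tau_t}-\frac1{T-\ell+1}\sum_{r=0}^{T-\ell}\hat u_{i+r}.
\]
Run the fitted VAR from zero initial values with innovations $u_t^*$. Least
squares on this series gives residuals $\hat u_t^*$, and NGML on those gives
$\hat B_T^*$.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Propositions~\ref{prop:an} and \ref{prop:boot}}\label{app:est}

The three lemmas below hold for every $k$ and do not use
Assumption~\ref{as:intercept}. Let $P_T$ and $P_T^*$ be the empirical laws of
$e_t=B_0^{-1}\hat u_t$ and $e_t^*=B_0^{-1}\hat u_t^*$. With $W=B^{-1}B_0$, the two
criteria are, up to a constant, the integrals under $P_T$ and $P_T^*$ of
\[
 \lambda(x;W,\theta)=\log|\det W|+\sum_j\log f\bigl((Wx)_j;\theta_j\bigr).
\]
Let $\theta_0$ be the true shapes and $\kappa_j$ the true excess kurtoses, so that
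$\kappa_j>0$ for $j\notin\K$. Let $\Rot$ be the group of orthogonal matrices that
fix the coordinates outside $\K$. It preserves $P$.

The local parameter is $h=(A,\theta-\theta_0)$, where the $\K\times\K$ block of
the matrix $A$ is symmetric. It ranges over the cone $\mathcal C$ on which
$v_j\ge0$ for $j\in\K$. Every small $h\in\mathcal C$ has $\theta\in\Theta^n$. Put
$\lambda_h(x)=\lambda(x;I+A,\theta)$, and let $S(x)$ and $H(x)$ be its gradient
and Hessian in $h$ at $0$. Derivatives at $v_j=0$ are one-sided.

Since $q/v\ge\alpha\delta\ge c$, the factor $\chi$ in \eqref{eq:f} is bounded on
$\Theta$. Since $D\le2q$ and $q\ge|1+sx|$,
\begin{equation}\label{eq:env}
 f\le Cq^{-3/2}e^{-x^2/2q}\le C\bigl(|1+sx|+x^2\bigr)^{-3/2}e^{-x^2/4q}.
\end{equation}
In particular $f\le Ce^{-|x|/C}$ on bounded subsets of $\Theta$. Also
$f\le CD^{-3/2}e^{-x^2/D}$, so $f$ is jointly continuous even where $D=0$. By
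dominated convergence, $f$ is a standardized density satisfying \eqref{eq:mom} on
all of $\Theta$.

\begin{lemma}[Regularity at the Gaussian boundary]\label{lem:reg}
There is $\eta_0>0$ such that, for $h\in\mathcal C$:
\begin{enumerate}
\item[(i)] On the region $|h|(1+|x|)\le\eta_0$, the function $\lambda_h(x)$ and
each of its derivatives in $(h,x)$ are bounded by polynomials in $|x|$. For
$|h|\le\eta_0$ and all $x$,
\begin{equation}\label{eq:upper}
 \lambda_h\le\lambda_0+h'S+\tfrac12h'Hh+C|h|^3(1+|x|)^C .
\end{equation}
\item[(ii)] $PS=0$ and $P[Sx']=0$, and $\I:=P[SS']=-PH$ is positive definite.
\item[(iii)] For $j\in\K$, the scores of $s_j$ and $v_j$ are $He_3(x_j)/2$ and
$He_4(x_j)/8$. Each is orthogonal to all other components of $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:f} and $D\le2q$, for bounded $(s,v)$ the function $\log f$ and
each of its derivatives are bounded by polynomials in $|x|$ and $1/D$. If
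$|sx|\le1/2$, then $D\ge1$; this covers the coordinates in $\K$. For the others
$v$ is bounded below, and $|sx|>1/2$ gives $1/D=(q-1-sx)/(vx^2)\le C$. This proves
the first claim, and Taylor's formula gives \eqref{eq:upper} on the region. Off
the region,
\begin{equation}\label{eq:off}
 1\le\eta_0^{-3}|h|^3(1+|x|)^3,
\end{equation}
so \eqref{eq:upper} follows from $\lambda_h\le C$ and $\lambda_0,S,H\in\G$.

(ii) In the same way, using $e^{\lambda_h}\le Ce^{-|x|/C}$ with Taylor's formula
on the region and with \eqref{eq:off} off it,
\[
 \bigl|e^{\lambda_h}-e^{\lambda_0}\{1+h'S+\tfrac12h'(H+SS')h\}\bigr|
 \le C|h|^3e^{-|x|/C}.
\]
The cone $\mathcal C$ has interior points, and $e^{\lambda_h}$ has mass one and
mean zero. Integrating against $1$ and $x$ therefore gives the three identities.
Integrating against other monomials shows that, if $h'S=0$ for a direction $h$,
then all cumulants of order at most four have derivative zero in that direction.
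For the covariance matrix this derivative is $-(A+A')$. For the joint cumulant of
$(x_i,x_j,x_j,x_j)$ with $i\ne j$, it is $-\kappa_jA_{ij}$. So $A$ is
antisymmetric and vanishes outside its $\K\times\K$ block, where it is symmetric.
Hence $A=0$, and then $h=0$ by \eqref{eq:mom}.

(iii) At $(s,v)=0$ we have $q=1$ and $D=2$, with gradients $(x,x^2/2)$ and
$(2x,x^2/2)$. So \eqref{eq:f} gives the scores $(x^3-3x)/2$ and $(x^4-6x^2+3)/8$.
Put $\psi=-\nabla\lambda_0'$. Then $\psi_i$ depends only on $x_i$, and
$\psi_j=x_j$ for $j\in\K$. The score in the direction $A$ is
$\operatorname{tr}A-\psi'Ax$. Thus every other component of $S$ is a polynomial of
degree at most two in $x_j$.
\end{proof}

\begin{lemma}[The likelihood maximizer]\label{lem:max}
Let $\mu_T$ be the empirical law of $T$ random points, with
$\mu_Tg-Pg\prec T^{-1/2}$ for all $g\in\G$. Let $(W,\theta)$ maximize
$\mu_T\lambda(\cdot;W,\theta)$ to within $T^{-2}$. After relabeling:
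\begin{enumerate}
\item[(i)] If $k\le1$, then $W=I+\mu_T\Psi+O_\prec(T^{-1})$, where $\Psi$ is the
$A$-component of $\I^{-1}S$.
\item[(ii)] For any $k$, there is $R\in\Rot$ with $W-R\prec T^{-1/2}$ and
$\max_{\Rot}\Lambda-\Lambda(R)\prec T^{-3/2}$. Here, with $r_j'$ the rows of $R$
and $z_+=\max(z,0)$,
\[
 \Lambda(R)=\sum_{j\in\K}\Bigl\{\tfrac1{12}\bigl(\mu_THe_3(r_j'x)\bigr)^2
 +\tfrac1{48}\bigl(\mu_THe_4(r_j'x)\bigr)_+^2\Bigr\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: consistency.} Take a nonrandom sequence of finitely supported laws
$\mu\to P$ weakly, and a sequence $(W,\theta)$ with
$\liminf\mu\lambda(\cdot;W,\theta)\ge P\lambda_0$. We claim that a subsequence
converges, after relabeling, to a point of $\Rot\times\{\theta_0\}$.

Write row $j$ of $W$ as $b_j^{-3/2}a_j'$ with $|a_j|=1$, and put
$d_j=s_jb_j^{-1/2}$. By \eqref{eq:env},
\[
 \mu\lambda\le C+\log|\det(a_1,\dots,a_n)|-\tfrac32\sum_j\mu\log\omega_j,
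 \qquad \omega_j=|b_j+d_ja_j'x|+(a_j'x/b_j)^2 .
\]
Let $N_j=\max(b_j,|d_j|,b_j^{-2})\ge1$. Considering whether or not
$|d_ja_j'x|\le b_j/2$ shows that $\omega_j\ge1/(4N_j^2)$. If $N_j\to\infty$, then
along a subsequence $\omega_j/N_j$ converges locally uniformly to a function that
is positive off a hyperplane. Hence $\mu(\omega_j\ge N_j^{1/2})\to1$, and
$\mu\log\omega_j\ge(\frac12-o(1))\log N_j\to\infty$. The determinant is at most
one in absolute value, so this would force $\mu\lambda\to-\infty$ along a
subsequence. Thus all $N_j$ are bounded and the determinant stays away from zero.

A subsequence of $(W,\theta)$ therefore has a limit, again written $(W,\theta)$,
with $W$ nonsingular. The densities $e^\lambda$ are uniformly bounded and converge
locally uniformly. So the limit satisfies $P\log(e^\lambda+\eta)\ge P\lambda_0$
for all $\eta>0$. Letting $\eta\downarrow0$, Jensen's inequality gives
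$e^\lambda=e^{\lambda_0}$. Hence $W\eps_t$ has independent standardized
components. So $W$ is orthogonal, and the fourth cross-cumulants
$\sum_j\kappa_jW_{ij}^2W_{lj}^2$ vanish for $i\ne l$. Each column $j\notin\K$ then
has a single nonzero entry. After relabeling $W\in\Rot$, and $\theta=\theta_0$ by
\eqref{eq:mom}. This proves the claim.

Weak convergence is determined by countably many smooth functions of compact
support. By the claim, then, the relabeled maximizer lies in any given
neighborhood of $\Rot\times\{\theta_0\}$ once $T$ is large and $\mu_Tg$ is close
enough to $Pg$ for finitely many such $g$ and for $g=\lambda_0$. This holds
w.o.p. The same reasoning shows that the supremum is finite w.o.p.

\emph{Step 2: the rate.} The polar decomposition of the $\K\times\K$ block gives
$W=(I+A)R$, with $R\in\Rot$ and $\hat h=(A,\theta-\theta_0)\in\mathcal C$ small.
If $k\le1$, a change of sign makes $R=I$. The criterion is
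$\mu_T\lambda_{\hat h}(Rx)$, and $\lambda_0(Rx)=\lambda_0(x)$.

By \eqref{eq:f}, $S$ and $H$ are polynomials in the Gaussian coordinates, with
coefficients in $\G$ that depend on the other coordinates. So the entries of
$S(Rx)$ and $H(Rx)$ are combinations, with bounded coefficients, of finitely many
fixed functions in $\G$. Uniformly in $R$, therefore,
\[
 \mu_TS(Rx)\prec T^{-1/2},\qquad \mu_TH(Rx)+\I\prec T^{-1/2}.
\]
For a small enough neighborhood in Step~1, \eqref{eq:upper} gives
$-T^{-2}\le|\hat h|\,|\mu_TS(Rx)|-|\hat h|^2/C$ w.o.p. Hence
$\hat h\prec T^{-1/2}$.

\emph{Step 3: the quadratic.} Let $h_R$ maximize
$q_R(h)=h'\mu_TS(Rx)-\frac12h'\I h$ over $\mathcal C$. Then $h_R\prec T^{-1/2}$
uniformly in $R$. The points of $\mu_T$ are $O_\prec(1)$, since each satisfies
$|x|^{2m}\le T\mu_T|x|^{2m}$. So the derivative bounds of Lemma~\ref{lem:reg}(i)
apply w.o.p.\ on the part of $\mathcal C$ where
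$|h|\le|\hat h|+\sup_R|h_R|$. There, uniformly in $R$, the remainder
\[
 \mu_T\lambda_h(Rx)-\mu_T\lambda_0-q_R(h)
\]
is $O_\prec(T^{-3/2})$ and has $h$-gradient $O_\prec(T^{-1})$. Comparing the
criterion at $\hat h$ and at $h_R$, strong concavity gives
\[
 |\hat h-h_R|^2/C\le q_R(h_R)-q_R(\hat h)\le T^{-2}+O_\prec(T^{-1})|\hat h-h_R| .
\]
Thus $\hat h-h_R\prec T^{-1}$. By Lemma~\ref{lem:reg}(iii), the constraints
$v_j\ge0$ do not affect the other coordinates of $h_R$. This proves (i).

Comparison with all points $(\tilde R,h_{\tilde R})$ shows that $R$ maximizes
$q_R(h_R)$ to within $O_\prec(T^{-3/2})$. The scores in Lemma~\ref{lem:reg}(iii)
have variances $3/2$ and $3/8$, so their coordinates contribute $\Lambda(R)$ to
$q_R(h_R)$. The rest is the maximum of $\mu_Tu(Rx)-\frac12Pu^2$ over $u$ in the
span of the other scores. The map $u\mapsto u(R\,\cdot)$ preserves $Pu^2$. It also
preserves this span: it fixes the shape scores of the non-Gaussian shocks, and
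replaces $A$ by $R'AR$ in $\operatorname{tr}A-\psi'Ax$. So the rest does not
depend on $R$, which proves (ii).
\end{proof}

\begin{lemma}[Residual averages]\label{lem:res}
Both $P_T$ and $P_T^*$ satisfy the hypothesis of Lemma~\ref{lem:max}. Moreover,
let $g\in\G^d$ have $Pg=0$, $P\nabla g=0$ and $V=P[gg']$ positive definite. Then
$T^{1/2}P_Tg\xrightarrow{d}\N(0,V)$, and
\[
 \sup_{\mathcal A}\bigl|\PP^*\bigl(T^{1/2}(P_T^*-P_T)g\in\mathcal A\bigr)
 -\N(0,V)(\mathcal A)\bigr|
\]
is negligible, where $\mathcal A$ ranges over intersections of $d$ half-spaces.
\end{lemma}

\begin{proof}
Replacing $y_t$ by $B_0^{-1}y_t$, we may take $B_0=I$. Let $X_t$ stack the
centered lags $y_{t-1},\dots,y_{t-p}$, and put $\eps_t^*=\eps_{\tau_t}$.

\emph{Step 1: conditioning on the indices.} For $a,b\in\G$ with $Pa=Pb=0$, and
uniformly in $j\ge1$,
\begin{equation}\label{eq:key}
 \Bigl\|\sum_ta(\eps_t^*)\Bigr\|_m+\Bigl\|\sum_ta(\eps_t^*)X_{\tau_t}\Bigr\|_m
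 +\Bigl\|\sum_{t>j}a(\eps_t^*)b(\eps_{t-j}^*)\Bigr\|_m\le C_m(\sqrt T+j).
\end{equation}
To see this, fix the indices and let $w_i=\#\{t:\tau_t=i\}$. In the third sum,
set aside the terms with $\tau_t=\tau_{t-j}$. In each sum, group the terms by the
latest shock $\eps_i$ they involve. The groups are martingale differences with at
most $2w_i$ terms, so \eqref{eq:burk} bounds the conditional norm by
$C_m(\sum_iw_i^2)^{1/2}$.

Given the earlier blocks, a block contains the index $i$ with probability at most
$\ell/(T-\ell+1)$. The same bound holds for the probability that it contains a
term set aside, and it contains at most $j$ such terms. So $w_i$, and the number
of terms set aside divided by $j$, are stochastically dominated by a binomial
variable with bounded mean. This proves \eqref{eq:key}. The bound also holds for
$\tau_t=t$.

\emph{Step 2: least squares.} Consider a VAR series with companion matrix
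$\mathbf\Pi+O_\prec(T^{-1/2})$ and innovations
$u_t^\circ=\eps_t^*+O_\prec(T^{-1/2})$. Let $X_t^\circ$ be its stacked lags,
measured from the fixed point of its recursion, and suppose $X_1^\circ\prec1$.
Powers of matrices near $\mathbf\Pi$ decay at a uniform geometric rate. With
$J=(I_n,0)'$, therefore,
\[
 X_t^\circ=\sum_{j=1}^{t-1}\mathbf\Pi^{j-1}J\eps_{t-j}^*
 +O_\prec\bigl(T^{-1/2}+e^{-t/C}\bigr).
\]
Let $\Gamma=\E[X_tX_t']=\sum_{j\ge0}\mathbf\Pi^jJJ'\mathbf\Pi^{\prime j}$, which
is positive definite. Summing \eqref{eq:key} with geometric weights gives
\begin{equation}\label{eq:lags}
 \frac1T\sum_tX_t^\circ,\qquad \frac1T\sum_ta(\eps_t^*)X_t^\circ,\qquad
 \frac1T\sum_tX_t^\circ X_t^{\circ\prime}-\Gamma\quad\prec\quad T^{-1/2}.
\end{equation}
By the normal equations, the residuals of this series are
$u_t^\circ-o^\circ-\Delta^\circ X_t^\circ$, where the intercept error $o^\circ$
and the slope error $\Delta^\circ$ are $O_\prec(T^{-1/2})$. If no intercept is
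fitted, $o^\circ=0$.

Apply this first to the data, with $\tau_t=t$, to get $e_t=\eps_t-o-\Delta X_t$.
For a sequence $\xi$, put
$c_i(\xi)=(T-\ell+1)^{-1}\sum_{r=0}^{T-\ell}\xi_{i+r}-\bar\xi$. The squared
weights in $c_i$ sum to $O(\ell/T^2)$. For centered i.i.d.\ $\xi_t$ with all
moments, \eqref{eq:burk} thus gives
\begin{equation}\label{eq:edge}
 \|c_i(\xi)\|_m\le C_m\sqrt\ell/T .
\end{equation}
The moving-average representation extends this to $\xi=X$. Hence
$u_t^*=e_{\tau_t}-\bar e-c_{i(t)}(\eps)+O_\prec(T^{-1})$, and the preceding
paragraph applies to the bootstrap series. It gives
\begin{equation}\label{eq:estar}
 e_t^*-\eps_t^*=-(o+\bar e+o^*)-\Delta X_{\tau_t}-\Delta^*X_t^*
 -c_{i(t)}(\eps)+O_\prec(T^{-1})\prec T^{-1/2}.
\end{equation}
Now let $g\in\G$ and $a=\nabla g-P\nabla g$. Taylor's formula, \eqref{eq:key} and
\eqref{eq:lags} yield
\begin{align}
 P_Tg&=\overline{g(\eps)}+(P\nabla g)(\bar e-\bar\eps)+O_\prec(T^{-1}),
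 \label{eq:PT}\\
 P_T^*g&=\overline{g(\eps^*)}+(P\nabla g)(\bar e^*-\bar\eps^*)
 -\frac1T\sum_ta(\eps_t^*)c_{i(t)}(\eps)+O_\prec(T^{-1}).\label{eq:PTstar}
\end{align}
Both right sides are $Pg+O_\prec(T^{-1/2})$, which is the first assertion.

\emph{Step 3: independent blocks.} Let $g$ be as in the second assertion and put
$\xi_t=g(\eps_t)$. The limit of $T^{1/2}P_Tg$ follows from \eqref{eq:PT}. By
\eqref{eq:edge} and H\"older's inequality, $T^{1/2}(P_T^*-P_T)g$ differs by a
negligible term from $N^*=T^{-1/2}\sum_t(\xi_{\tau_t}-\xi_t)$.

Let $L=\lfloor T/\ell\rfloor$ and $\zeta_r=\ell^{-1/2}\sum_{i=1}^\ell\xi_{r+i}$.
Let $\bar\zeta$ and $\hat V$ be the empirical mean and covariance of
$\zeta_0,\dots,\zeta_{T-\ell}$. Then
\[
 N^*=r_T\sum_{b=1}^L(\zeta_{t_b}-\bar\zeta)
 +T^{-1/2}\Bigl\{L\sum_{i=1}^\ell c_i(\xi)-(T-L\ell)\bar\xi
 +\sum_{t>L\ell}\xi_{\tau_t}\Bigr\}.
\]
Each term in braces has $L^m$ norm $O(\sqrt\ell)$, so the second part is
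negligible. Given the data, the first part is a sum of centered i.i.d.\ vectors.

The $\zeta_r$ have mean zero, covariance $V$ and bounded moments, and they are
independent within each residue class of $r$ modulo $\ell$. So \eqref{eq:burk}
gives $\|\hat V-V\|_m=O(r_T)$. The total variation distance between $\N(0,V)$ and
$\N(0,\tilde V)$ is at most $C|\tilde V-V|$. By \eqref{eq:be}, the distance in the
lemma, computed for the first part, is at most
$C\{|\hat V-V|+r_T(1+\E^*|\zeta_{t_1}|^3)\}$, which is negligible.

Finally, a slab of width $\eta$ has $\N(0,V)$-measure at most $C\eta$. Adding a
term $E$ therefore increases the distance by at most
$\inf_{\eta>0}\{C\eta+\PP^*(|E|>\eta)\}$. By Markov's inequality, this is
negligible whenever $E$ is.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:an}}
Put $\varphi=-\vect(B_0\Psi)$ and $g=\varphi-(P\nabla\varphi)x$, so that $Pg=0$
and $P\nabla g=0$. If an intercept is fitted, the residuals have mean zero, so
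$g$ and $\varphi$ have the same averages. If the shocks are symmetric, the
$s$-scores are odd in $x$ and the other scores are even. Then $\varphi$ is even
and $g=\varphi$. Since $B=B_0W^{-1}$, Lemmas~\ref{lem:max}(i) and \ref{lem:res}
give, in either case,
\begin{equation}\label{eq:lin}
 \vect(\hat B_T-B_0)=P_Tg+O_\prec(T^{-1}),\qquad
 \vect(\hat B_T^*-B_0)=P_T^*g+O_\prec(T^{-1}).
\end{equation}
By Lemma~\ref{lem:reg}(ii), $P[gS']=P[\varphi S']$ is the Jacobian of $\vect B$
in $h$. It has rank $n^2$, because $A$ is unrestricted when $k\le1$. So
$\mathcal V_B=P[gg']$ is positive definite, and asymptotic normality follows from
Lemma~\ref{lem:res}.

It remains to identify and estimate $\mathcal V_B$. One observation of the SVAR
has log-likelihood $\lambda_h(\eps_t-o-\Delta X_t)$, with score
$(S,\psi,X_t\otimes\psi)$; the block $\psi$ is absent if there is no intercept.
The last block is orthogonal to the others and has covariance
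$\Gamma\otimes P[\psi\psi']$. The first two are linearly independent, because
$P[Sx']=0$ and $P[\psi x']=I$. So the information is positive definite.
Integration by parts extends the information identity to $(o,\Delta)$, and gives
$P[g\psi']=P\nabla g=0$.

The function $g$ is a linear combination of the scores. This is clear when
$g=\varphi$. With an intercept, $x_j$ is itself a score: exponential tilting
shifts $\gamma$ in an NIG law and the mean in a Gaussian law. The covariance of
$g$ with the full score is the Jacobian of $\vect B$. Hence $P[gg']$ is the
$B$-block of the inverse information.

By Lemma~\ref{lem:reg}(i), the average Hessian and the average outer product of
scores change by $O_\prec(T^{-1/2})$ between the estimates and the true values.
At the true values they are within $O_\prec(T^{-1/2})$ of their expectations, by
\eqref{eq:burk} and \eqref{eq:lags}. \qed

\subsubsection{Proof of Proposition~\ref{prop:boot}}
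Subtract the two expansions in \eqref{eq:lin} and apply Lemma~\ref{lem:res} to
$\mathcal A=\{z:\hat\Sigma_T^{-1/2}z\le x\}$. The remainder is absorbed as in the
last paragraph of the proof of that lemma. The $\N(0,\hat\Sigma_T)$-measure of
$\mathcal A$ is $\Phi(x)$, so its $\N(0,\mathcal V_B)$-measure is within
$C|\hat\Sigma_T-\mathcal V_B|$ of $\Phi(x)$. \qed

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

\subsubsection{Validity under $\mathcal H_0$}
The statement about admissible $\rho$ follows from Propositions~\ref{prop:an} and
\ref{prop:boot}. Given the data, $M\hat G^*_{T,M}(x)$ is binomial with success
probability $\hat G_T^*(x)=\Phi(x)+o_p(M^{-1/2})$, and $0<\Phi(x)<1$. Now
\eqref{eq:be} and Slutsky's lemma give (i).

\subsubsection{Divergence under $\mathcal H_1$}
Enumerate the rational points of $\mathbb R^{n^2}$ as $x^1,x^2,\dots$. We show
that for every $\eta>0$ there is $m$ such that
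\begin{equation}\label{eq:sep}
 \limsup_{T\to\infty}\PP\Bigl(\max_{i\le m}|\hat G_T^*(x^i)-\Phi(x^i)|<1/m\Bigr)
 \le\eta .
\end{equation}
This suffices. At these $m$ points $\hat G^*_{T,M}-\hat G_T^*\xrightarrow{p}0$,
and $\hat\Omega_T\le1$ with probability tending to one. So
$\sup_x|d^*_{T,M}(x)|\ge M^{1/2}/(2m)$ with probability at least $1-\eta-o(1)$.

Let $g$ list the products $\prod_{j\in\K}He_{m_j}(x_j)$ of total degree three or
four. It meets the conditions of Lemma~\ref{lem:res}. Put $Z_T=T^{1/2}P_Tg$ and
$Z_T^*=T^{1/2}P_T^*g$. For a unit vector $r$ supported on $\K$, both $He_3(r'x)$
and $He_4(r'x)$ are linear in $g$, with coefficients continuous in $r$. For
$\mu_T=P_T^*$, therefore, $T\Lambda(R)=F(R,Z_T^*)$ with a fixed continuous
function $F$. This function ignores the order and signs of the rows $r_j$,
$j\in\K$. Let $R_T^*$ be given by Lemma~\ref{lem:max}(ii), and put
$U_T^*=B_0^{-1}\hat B_T^*$.

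Suppose \eqref{eq:sep} fails for some $\eta$ and all $m$. The sequence $Z_T$ is
tight, and the approximations of Lemmas~\ref{lem:max}(ii) and \ref{lem:res} hold
conditionally on the data, in probability. We can thus choose sizes
$T_m\to\infty$, and one sample of each size, along which $Q_T^*$ converges in
conditional law to $\N(0,I)$, $Z_T$ stays bounded, and those approximations hold.
Along a further subsequence, $(Z_T^*,R_T^*,U_T^*)$ converges in conditional law to
some $(Z,R,U)$ such that
\begin{enumerate}
\item[(a)] $Z$ is Gaussian with positive definite covariance;
\item[(b)] $R$ maximizes $F(\cdot,Z)$ over $\Rot$;
\item[(c)] the columns of $U$ are the rows of $R$, up to order and signs.
\end{enumerate}

\emph{$U$ is constant.} Given the sample, $U_T^*$ is an affine function of
$Q_T^*$. The coefficients stay bounded. Otherwise, dividing by their norm and
passing to the limit would give a nonzero affine function that vanishes almost
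surely under $\N(0,I)$. So $U$ is Gaussian, possibly degenerate. By (c) it is an
orthogonal matrix, hence bounded, hence constant.

\emph{$U$ cannot be constant.} If it is, (c) makes $F(R,\cdot)$ a nonrandom
function. By (a) and (b) this function equals $\max_{\tilde R}F(\tilde R,\cdot)$
almost everywhere, and by continuity everywhere. Take a unit vector $a$ supported
on $\K$, and let $z_a=P[g\,He_4(a'x)]$. Since $P[He_3(r'x)He_4(a'x)]=0$ and
$P[He_4(r'x)He_4(a'x)]=24(r'a)^4$,
\[
 F(R,z_a)=12\sum_{j\in\K}(r_j'a)^8 .
\]
As $\sum_{j\in\K}(r_j'a)^2=1$, this is maximal over $\Rot$ only if some
$r_j=\pm a$. So every such $a$ is, up to sign, a column of the one matrix $U$. For
$k\ge2$ there are infinitely many such $a$. This contradiction proves
\eqref{eq:sep}. \qed

\section{Other results}\label{app:other}

\subsection{The exponent $3/8$ cannot be exceeded}\label{app:sharp}
In Proposition~\ref{prop:boot}, let $\ell\asymp T^{1/4}$ and let $\hat\Sigma_T$ be
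consistent. The argument for \eqref{eq:key} gives
$\sum_{t:\,i(t)=i}a(\eps_t^*)\prec(T/\ell)^{1/2}$, uniformly in $i$. So the term
of \eqref{eq:PTstar} that contains $c_{i(t)}$ is $O_\prec(T^{-1})$, and
$Q_T^*=\hat\Sigma_T^{-1/2}\{N^*+O_\prec(T^{-1/2})\}$.

If \eqref{eq:rate} held for some $\rho\in(3/8,1/2)$, it would also hold for the
conditional law of $\hat\Sigma_T^{-1/2}N^*$. All moments of that law are $O_p(1)$.
Integrating its marginal distribution functions over $[-T^\eta,T^\eta]$ would
give $\E^*N^*=O_p(T^{\eta-\rho})$ for every $\eta>0$. But
\[
 \E^*N^*=T^{-1/2}\sum_t(\E w_t-1)\xi_t ,
\]
where the coefficients $\E w_t-1$ are bounded and, for large $T$, below $-1/2$
when $t\le\ell/4$. By Lyapunov's theorem, $\E^*N^*$ is asymptotically normal on a
scale of at least $r_T/C\asymp T^{-3/8}$. This is a contradiction.

\subsection{Skewed shocks need an intercept}\label{app:intercept}
Suppose that $\mathcal H_0$ holds, no intercept is fitted, and shock $j$ is
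skewed. The autocovariances of $X_t$ are summable, so
$T^{-1}\sum_tX_{\tau_t}=o_p(1)$. Then \eqref{eq:estar} gives
$\bar e^*-\bar\eps^*=-\bar\eps+o_p(T^{-1/2})$, while
$\bar e-\bar\eps\prec T^{-1}$. By Lemma~\ref{lem:max}(i), \eqref{eq:PT} and
\eqref{eq:PTstar},
\[
 T^{1/2}\vect(\hat B_T^*-\hat B_T)
 =T^{-1/2}\sum_t\{\varphi(\eps_t^*)-\varphi(\eps_t)\}
 -(P\nabla\varphi)\,T^{1/2}\bar\eps+o_p(1).
\]
Given the data, the first term is asymptotically a centered normal and the second
is a shift. Column $j$ of $-P\nabla\varphi$ is $P[gx_j]$, with $g$ as in the proof
of Proposition~\ref{prop:an}. By that proof, it is the derivative of $\vect B$
along the exponential tilt of shock $j$. The tilt changes the standard deviation
of this shock at the rate $\E\eps_{j,t}^3/2\ne0$. So the shift does not vanish,
and \eqref{eq:rate} fails for every $\rho>0$.

\end{document}
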